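# A Necessary and Sufficient Graphical Criterion for Distribution-Free Unbiased Estimation of the Causal Effect on the Variance in Acyclic Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers acyclic linear structural equation models with a known graph and hidden variables that may act nonlinearly on the errors. The error density is unknown, except that it satisfies the independences of the graph and decays faster than every power. For any single or joint intervention, we give a graphical criterion that is necessary and sufficient for the causal effect on the variance to have an exactly unbiased estimator at some fixed sample size. The same criterion applies to the vector of total effects and to each cumulant of the outcome under intervention, and it can be checked in polynomial time. It neither implies nor follows from nonparametric identifiability. Under the back-door criterion, we also give explicit unbiased estimators that are asymptotically equivalent to the usual least squares estimators.

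**Keywords:** Causal effect, Hidden variable, Non-Gaussian error, Path diagram, Unbiased estimation.

**2020 MSC:** Primary 62D20, Secondary 62G05, 62H22

## 1. Introduction

### 1.1. Background

An intervention changes the variability of an outcome as well as its mean, and in quality control the variability is often the main concern. Kuroki and Miyakawa (2003) studied consistent estimation of this causal effect on the variance in linear structural equation models (linear SEMs). Tezuka and Kuroki (2023) showed that the bias of the consistent estimator can reverse a practical decision, and gave an unbiased estimator for Gaussian models under the back-door criterion. Gaussian unbiased estimators are also known for front-door and related graphs (Gupta et al., 2021; Van Goffrier et al., 2023; Kuroki and Tezuka, 2024).

Tezuka and Kuroki (2023) named joint interventions, adaptive control and non-Gaussian errors as directions for further work. Their unbiasedness argument does not need normality if the regression error is independent of the regressors. Outside the Gaussian case, however, the back-door criterion does not imply that independence. For example, in the graph with $Z\to X\to Y$ and $Z\leftrightarrow Y$, the conditional mean of $Y$ can be nonlinear in $Z$.

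Work on general graphs has mainly addressed identification and asymptotic accuracy. Complete criteria exist for nonparametric identification (Shpitser and Pearl, 2006), global identification of Gaussian linear SEMs (Drton et al., 2011), and generic identification in non-Gaussian linear SEMs with general confounding (Tramontano et al., 2024). Henckel et al. (2022) compared asymptotic variances of adjustment estimators without assuming normality. Regarding bias, Hirano and Porter (2015) proved impossibility results based on points where identification fails, as in instrumental variable models. Helske et al. (2021) documented small-sample bias of several estimators in a graph where the effect is identifiable.

This paper asks which causal effects can be estimated without bias when the error distribution is unknown. We use the model of Tramontano et al. (2024), with rapidly decreasing error densities. Theorem 1 answers the question for every acyclic graph and every set of treatments, with no restriction on the form of the estimator. To our knowledge, it is the first complete criterion of this kind. Theorem 2 shows that, under the back-door criterion, unbiasedness costs nothing to first order relative to least squares.

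### 1.2. Motivating Example

Consider a process with a material property $W$, an intermediate measurement $Z$, a treatment $X$ and an outcome $Y$:

$$W\to Z\to X\to Y,\qquad X\leftrightarrow W\leftrightarrow Y. \tag{1}$$

This is the napkin graph, in which the causal effect is identifiable even nonparametrically (see Helske et al., 2021). Let $\tau$ be the total effect of $X$ on $Y$, and let $\tau_{xz}$ and $\tau_{yz}=\tau\tau_{xz}$ be the total effects of $Z$ on $X$ and $Y$. The errors $X-\tau_{xz}Z$ and $Y-\tau X$ are uncorrelated. Writing $\sigma$ for covariances, we obtain

$$\tau=(\sigma_{xy}-\tau_{xz}\sigma_{zy}+\tau_{yz}\sigma_{zx})/\sigma_{xx}.$$

Under normality, adjustment for $W$ gives unbiased estimators of $\tau_{xz}$ and $\tau_{yz}$, and $1/\sigma_{xx}$ also has one. Multiplying estimators from disjoint subsamples therefore gives unbiased estimators of $\tau$ and of the causal effect on the variance, $\operatorname{var}(Y-\tau X)$.

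Theorem 1 shows that, when the error distribution is unknown, neither quantity has an unbiased estimator at any sample size. If the edge $Z\to X$ is replaced by $Z\to Y$, both have unbiased estimators, although nonparametric identification then fails.

## 2. Preliminaries

### 2.1. Graph Terminology

Let $G$ be a graph on $\{1,\dots,p\}$ with directed and bidirected edges and no directed cycle. The vertices are numbered so that $u\to v$ implies $u<v$, and are identified with the corresponding variables.

The set $\operatorname{an}(J)$ consists of $J$ and all its ancestors. A set $A$ is *ancestral* if $\operatorname{an}(A)=A$. A nonempty set is *connected* if any two of its vertices are joined by a bidirected path inside it. Two sets are *unlinked* if they are disjoint and no bidirected edge joins them.

### 2.2. Linear Structural Equation Model

The observed vector $\boldsymbol V=(V_1,\dots,V_p)'$ satisfies

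$$\boldsymbol V=B\boldsymbol V+\boldsymbol\epsilon, \tag{2}$$

where $B=(\alpha_{vu})$ is real and $\alpha_{vu}=0$ unless $u\to v$. Intercepts are absorbed in $\boldsymbol\epsilon$. We call $B$ *positive* if $\alpha_{vu}>0$ for every edge $u\to v$. A function $f$ is *rapidly decreasing* if $(1+|e|)^M f(e)$ is bounded for every $M$.

**Definition 1 (error distributions).** The class $\mathcal E$ consists of the laws of $\boldsymbol\epsilon$ that have a rapidly decreasing density and make $\boldsymbol\epsilon_I$ and $\boldsymbol\epsilon_J$ independent whenever $I$ and $J$ are unlinked.

Its subclass $\mathcal E_0$ consists of the laws generated by independent finite-valued hidden variables, one for each bidirected edge. Given these variables, the errors are independent, and the conditional density of $\epsilon_v$ depends only on the hidden variables of the edges at $v$. □

The independence condition is the connected set Markov property (Richardson, 2003).

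**Definition 2 (unbiased estimability).** A function of $B$ and the error law is *unbiasedly estimable* if, for some $n$, it is the expectation of a statistic of $n$ independent copies of $\boldsymbol V$, for every $B$ and every law in $\mathcal E$. The statistic may depend on $G$, and must be integrable under each of these distributions. □

### 2.3. Causal Effects and Graphical Criteria

Let $\boldsymbol X$ be a nonempty set of treatments and let $Y\notin\boldsymbol X$. The intervention $\operatorname{do}(\boldsymbol X=\boldsymbol x)$ replaces the equations of $\boldsymbol X$ by constants (Pearl, 2009). The resulting outcome is

$$Y(\boldsymbol x)=\boldsymbol\tau'\boldsymbol x+\boldsymbol\gamma'\boldsymbol\epsilon=Y+\boldsymbol\tau'(\boldsymbol x-\boldsymbol X). \tag{3}$$

Here $\boldsymbol\tau$ is the vector of total effects of the joint intervention. The number $\gamma_v$ is the sum of the products of coefficients along the directed paths from $v$ to $Y$ that contain no treatment. Thus $\gamma_v=0$ for $v\in\boldsymbol X$. The *causal effect on the variance* is $\sigma_{yy|x}=\operatorname{var}Y(\boldsymbol x)$.

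For a single treatment $X$, a set $\boldsymbol Z$ disjoint from $\{X,Y\}$ satisfies the *back-door criterion* if it contains no descendant of $X$ and m-separates $X$ from $Y$ in $G_{\underline X}$, the graph without the directed edges out of $X$. We use the standard walk form of m-separation: no walk from $X$ to $Y$ has all its colliders in $\boldsymbol Z$ and all its non-colliders outside $\boldsymbol Z$.

**Definition 3 (ancestral C-tree).** For $J\subset S$, an *exit of $J$ in $S$* is a bidirected path of $G$ from a vertex of $J$ to a vertex of $S\setminus J$ whose interior vertices all lie in $\operatorname{an}(J)$. A set $S$ is an *ancestral C-tree with root* $r\in S$ if:

1. every vertex of $S$ has a directed path to $r$ inside $S$;
2. every nonempty $J\subset S\setminus\{r\}$ has an exit in $S$. □

If exits had to be single edges, this would give the vertex sets of the C-trees of Shpitser and Pearl (2006). The difference is that an exit may pass through ancestors outside $S$.

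**Definition 4 (ancestral criterion).** Let $D$ be the set of vertices, including $Y$, that have a directed path to $Y$ containing no treatment. The pair $(\boldsymbol X,Y)$ satisfies the *ancestral criterion* if no ancestral C-tree with root in $D$ contains a treatment. □

## 3. Results

**Theorem 1.** *Under the linear SEM (2) with error class $\mathcal E$, fix $\boldsymbol X$, $Y$ and $\boldsymbol x$. The following statements are equivalent.*

*(a) The pair $(\boldsymbol X,Y)$ satisfies the ancestral criterion.*

*(b) Every entry of $\boldsymbol\tau$ is unbiasedly estimable.*

*(c) Every polynomial in $\boldsymbol\tau$ and the moments of $\boldsymbol V$ is unbiasedly estimable. This includes every moment and cumulant of $Y(\boldsymbol x)$.*

*(d) The causal effect on the variance, $\sigma_{yy|x}$, is unbiasedly estimable.*

*(e) For some $k\ge1$ and some sample size, the $k$-th cumulant of $Y(\boldsymbol x)$ has an estimator that is unbiased for all positive $B$ and all laws in $\mathcal E_0$.*

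*When these statements hold, the estimators can be chosen to have finite variance. Statement (a) can be decided in time polynomial in $p$.* □

By (e), when the criterion fails, it does not help to know that the coefficients are positive or that the hidden variables are discrete.

Statement (c) also covers adaptive control. Suppose that $\boldsymbol X$ is set to $\boldsymbol x+A\boldsymbol W$, where $A$ is a given matrix and $\boldsymbol W$ consists of nondescendants of $\boldsymbol X$. The outcome is then $Y+\boldsymbol\tau'(\boldsymbol x+A\boldsymbol W-\boldsymbol X)$, and its cumulants are polynomials of the required kind.

The proof of sufficiency constructs estimators from regressions on differences of observations. Necessity cannot follow from a failure of identification, as graph (1) shows. We prove instead that an unbiased estimator must remain unbiased at certain signed distributions that violate the independences of the graph. One such distribution is shared by different values of $\boldsymbol\tau$.

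Under the back-door criterion, the estimators have a simple form. From $2m$ observations, form

$$\Delta\boldsymbol V^{(j)}=\boldsymbol V^{(2j)}-\boldsymbol V^{(2j-1)},\qquad j=1,\dots,m.$$

Let $\hat\tau^\Delta$ be the coefficient of $\Delta X$ in the least squares regression of $\Delta Y$ on $(\Delta X,\Delta\boldsymbol Z)$. All regressions on differences are taken without an intercept.

Given $n$ observations, put $m=\lfloor n/5\rfloor$. Compute $\hat\tau_1^\Delta$ from the first $2m$ observations and $\hat\tau_2^\Delta$ from the next $2m$. Compute the unbiased sample covariances $s_{xx},s_{xy},s_{yy}$ from the rest. With "ave" denoting the average over all orderings of the sample, define

$$\tilde\tau=\operatorname{ave}\hat\tau_1^\Delta,\qquad
\tilde\sigma_{yy|x}=\operatorname{ave}\left\{s_{yy}-(\hat\tau_1^\Delta+\hat\tau_2^\Delta)s_{xy}+\hat\tau_1^\Delta\hat\tau_2^\Delta s_{xx}\right\}. \tag{4}$$

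**Theorem 2.** *Under the linear SEM (2) with an error law in $\mathcal E$, suppose that a set $\boldsymbol Z$ of $q$ variables satisfies the back-door criterion relative to $(X,Y)$.*

*(i) If $m\ge q+1$, the distribution of $\hat\tau^\Delta$ is symmetric about $\tau$.*

*(ii) If $n\ge5(q+3)$, then $\tilde\tau$ and $\tilde\sigma_{yy|x}$ are unbiased for $\tau$ and $\sigma_{yy|x}$, and have finite variance.*

*(iii) Let $\hat\tau$ be the usual least squares coefficient of $X$ in the regression of $Y$ on $(1,X,\boldsymbol Z)$. Let $\hat\sigma$ be the sample variance of $Y-\hat\tau X$. Then $\tilde\tau-\hat\tau=O_p(n^{-1})$ and $\tilde\sigma_{yy|x}-\hat\sigma=O_p(n^{-1})$.* □

The estimator of Tezuka and Kuroki (2023) also differs from $\hat\sigma$ by $O_p(n^{-1})$, so it has the same limiting distribution as $\tilde\sigma_{yy|x}$. Part (ii) remains true for an average over any set of orderings chosen independently of the data. Both theorems are proved in the Appendix.

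## 4. Examples

By following exits, one sees that an ancestral C-tree lies in a connected set. If it contains a treatment other than its root, it also contains a child of that treatment. Hence the ancestral criterion holds whenever no treatment is joined to one of its own children by a bidirected path. For a single treatment, this is the condition of Tian and Pearl (2002). It covers the front-door graph and all joint interventions in graphs without bidirected edges.

**Table 1.** Identification and unbiased estimation of the effect of $X$ on $Y$.

| Graph | Nonparametrically identifiable | $\tau$ and the variance unbiasedly estimable |
|---|---|---|
| $X\to M\to Y,\ X\leftrightarrow Y$ | yes | yes |
| $Z\to X\to Y,\ X\leftrightarrow Y$ | no | no |
| $W\to Z\to X\to Y,\ X\leftrightarrow W\leftrightarrow Y$ | yes | no |
| $W\to Z\to Y,\ X\to Y,\ X\leftrightarrow W\leftrightarrow Y$ | no | yes |

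In the second and third rows of Table 1, $\{X,Y\}$ is an ancestral C-tree. In the third row, its exit is $X\leftrightarrow W\leftrightarrow Y$.

In the fourth row, a tree containing $X$ with root in $D$ must have root $Y$. It cannot contain $Z$, which has no bidirected edge, and so cannot contain $W$. Since $W\notin\operatorname{an}(X)$, the set $\{X\}$ has no exit in $\{X,Y\}$. The criterion therefore holds. Nonparametric identification fails because $\{X,W,Y\}$ and $\{W,Y\}$ form a hedge (Shpitser and Pearl, 2006).

## 5. Conclusion

For acyclic linear SEMs with general confounding and unknown, rapidly decreasing error densities, one graphical criterion decides whether the total effects, the causal effect on the variance and the other interventional cumulants can be estimated without bias. It can be checked before any data are collected.

The impossibility proof concerns fixed sample sizes. It uses hidden variables that act nonlinearly, and error densities whose tails can be heavier than exponential. We do not settle the problem for bounded errors or for purely linear confounding. The smallest sample size that permits unbiased estimation also remains open, and our variance estimators are not guaranteed to be nonnegative.

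## Appendix A: Proof of Theorem 1

Sums and products of unbiasedly estimable functions are unbiasedly estimable, by using disjoint subsamples (cf. Halmos, 1946). Together with (3), this gives (b) ⇒ (c) ⇒ (d) ⇒ (e). Step 1 proves (a) ⇒ (b), with finite variance, and the claim about running time. Step 2 proves (e) ⇒ (a).

### Step 1: Sufficiency

We combine pairwise differencing (e.g., Honoré and Powell, 1994) with a sign-change argument of the kind used by Kakwani (1967). The recursion adapts the reduction by confounded components of Tian and Pearl (2002); see also Shpitser et al. (2018).

#### Step 1-1: Moments of least squares estimators

**Lemma 1.** *Let $M$ be the $m\times d$ design matrix formed from $d$ coordinates of $\Delta\boldsymbol V$. If $m\ge d+k$, then $\lambda_{\min}(M'M)^{-1/2}$ has a finite $k$-th moment. So do the coefficients in the regression of any coordinate of $\Delta\boldsymbol V$ on $M$.*

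*Proof.* For a response vector $y$, the coefficient vector has norm at most $\lambda_{\min}(M'M)^{-1/2}|y|$. Also,

$$\lambda_{\min}(M'M)^{-1}\le(\operatorname{tr}M'M)^{d-1}/\det(M'M).$$

For a standard normal matrix, $\det(M'M)$ is a product of independent chi-squared variables, each with at least $m-d+1>k$ degrees of freedom. Thus $\det(M'M)^{-k/2}$ is locally integrable. Being homogeneous, it is integrable against every rapidly decreasing function. The density of $\Delta\boldsymbol V$ is rapidly decreasing, so the claim follows. □

Let $\mathcal A$ be the algebra of functions that have an unbiased estimator with finite variance. Let $b_{u\cdot A}$ be the expected coefficient vector in the regression of $\Delta V_u$ on $\Delta\boldsymbol V_A$, based on $p+2$ pairs. By Lemma 1, its entries belong to $\mathcal A$. They may depend on the error law.

A unit triangular matrix over $\mathcal A$ has an inverse over $\mathcal A$, because the inverse is polynomial in its entries.

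#### Step 1-2: Accessible sets

For a vertex set $E$, let $L_E$ be the span of the rows of $I-B$ indexed by $E$. Thus $\ell\in L_E$ means that $\ell\boldsymbol V$ is a linear combination of $\boldsymbol\epsilon_E$. The unique basis of $L_E$ with an identity block in the columns $E$ is

$$[\,I,\ -\Gamma_E\,],\qquad \Gamma_E=(I-B_{EE})^{-1}B_{EE^c}.$$

Call $E$ *accessible* if the entries of $\Gamma_E$ belong to $\mathcal A$. This is equivalent to the following property.

(∗) For each $v\in E$, some $\ell_v\in L_E$ has entries in $\mathcal A$, $v$-th entry one, and all later entries zero.

Indeed, if $E$ is accessible, the rows of $[I,-\Gamma_E]$ have this form. Conversely, rows as in (∗) have a unit triangular block in the columns $E$. Multiplying by its inverse gives $[I,-\Gamma_E]$.

**Lemma 2.**

1. *Ancestral sets are accessible.*
2. *Unions and intersections of accessible sets are accessible.*
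3. *If $E$ is accessible and $E'\subset E$ has no parent in $E\setminus E'$, then $E'$ is accessible.*
4. *Let $F\subset A\subset E$, with $A$ ancestral and $E$ accessible. If $F$ and $E\setminus F$ are unlinked, then $E\setminus F$ is accessible.*

*Proof.* Part 1 holds because $\Gamma_E=0$. The claim about unions follows from (∗). Part 3 also follows from (∗), since the rows of $[I,-\Gamma_E]$ indexed by $E'$ lie in $L_{E'}$.

For an intersection $E=E_1\cap E_2$, use the annihilators

$$L_{E_j}^\perp=\{y:y_{E_j}=\Gamma_{E_j}y_{E_j^c}\}\subset L_E^\perp .$$

For each $u\notin E$, one of them contains a vector over $\mathcal A$ with $u$-th entry one and all earlier entries zero. Let $H$ have these vectors as columns. Its block $H_{E^c}$ is unit triangular, and $\Gamma_E=H_EH_{E^c}^{-1}$.

For part 4, fix $v\in E\setminus F$. Let $\ell$ be row $v$ of $[I,-\Gamma_E]$, and put $A_v=\{u\in A:u<v\}$, an ancestral set. Since $\ell\boldsymbol V$ involves only errors $\epsilon_u$ with $u\in E$ and $u\le v$,

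$$\ell\boldsymbol V=c'\boldsymbol\epsilon_{F\cap A_v}+R,$$

where $R$ is a linear combination of $\boldsymbol\epsilon_{E\setminus F}$.

The vector $b=\sum_u\ell_u b_{u\cdot A_v}$ has entries in $\mathcal A$. It is the expected coefficient vector in the regression of $\ell\Delta\boldsymbol V$ on $\Delta\boldsymbol V_{A_v}$. Because $A_v$ is ancestral, $\boldsymbol\epsilon_{A_v}$ is an invertible linear transformation of $\boldsymbol V_{A_v}$. Hence, as linear forms,

$$b'\boldsymbol V_{A_v}=c'\boldsymbol\epsilon_{F\cap A_v}+(\mathbb E\hat c)'\boldsymbol\epsilon_{A_v},$$

where $\hat c$ is the coefficient vector in the regression of $\Delta R$ on $\Delta\boldsymbol\epsilon_{A_v}$.

The vector $\Delta\boldsymbol\epsilon_F$ is symmetric and independent of $\Delta\boldsymbol\epsilon_{E\setminus F}$. Changing its sign in every pair preserves their joint law and changes the sign of $\hat c_{F\cap A_v}$. Thus $\mathbb E\hat c_{F\cap A_v}=0$. The row $\ell-b'$, with $b$ padded by zeros, therefore lies in $L_{E\setminus F}$ and satisfies (∗). □

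#### Step 1-3: Reduction to ancestral C-trees

Fix $r$ and start with $S=\operatorname{an}(r)$. Repeat the following operations until neither changes $S$.

- Delete the vertices that have no directed path to $r$ inside $S$.
- Delete a nonempty set $J\subset S\setminus\{r\}$ that has no exit in $S$.

The final set $S_r$ is an ancestral C-tree with root $r$.

The set $S$ is accessible throughout. For the first operation, this is Lemma 2(3). For the second, put $A=\operatorname{an}(J)$ and $E=S\cup A$. Let $F$ consist of $J$ and the vertices joined to $J$ by bidirected paths inside $A$. Since $J$ has no exit, $F$ and $S\setminus J$ are unlinked. Hence $F$ and $E\setminus F$ are unlinked. By Lemma 2, the set $S\setminus J=S\cap(E\setminus F)$ is accessible.

Now assume (a). Let $\boldsymbol\tau_u$ be the vector of total effects of $\boldsymbol X$ on $V_u$, which is a coordinate vector when $u\in\boldsymbol X$. For $r\in D$, the set $S_r$ contains no treatment. Its equations are therefore unchanged by the intervention, and

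$$\boldsymbol\tau_r=\sum_{u\notin S_r}(\Gamma_{S_r})_{ru}\boldsymbol\tau_u .$$

Only parents of vertices of $S_r$ contribute. Each of them precedes $r$ and belongs to $D\cup\boldsymbol X$. By induction on $r$, the entries of $\boldsymbol\tau=\boldsymbol\tau_Y$ belong to $\mathcal A$. This proves (b).

For the running time, note that no vertex of an ancestral C-tree $S'\subset S$ with root $r$ is ever deleted. This is clear for the first operation. For the second, if $J$ met $S'$, an exit of $J\cap S'$ in $S'$ would be an exit of $J$ in $S$. Thus (a) holds exactly when $S_r\cap\boldsymbol X=\emptyset$ for all $r\in D$.

To find a deletable set, start from each singleton in $S\setminus\{r\}$. Add the endpoint of an exit repeatedly, until $r$ is added or no exit exists. In the latter case the set is deletable. If the starting vertex lies in some deletable set, the process stays inside that set, so the latter case occurs. Exits can be found by graph search, and the whole procedure takes polynomial time.

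### Step 2: Necessity

Let $T$ be an estimator as in (e), based on $n$ observations. We may assume $n\ge k$.

#### Step 2-1: The bias as a functional on Schwartz space

Fix a positive $B$ and regard $T$ as a function of the errors $e\in\mathbb R^{np}$. Let $w$ be positive, nonincreasing and rapidly decreasing on $[0,\infty)$. Then

$$w(|e|)\le\prod_{j,v}w(|e_{jv}|)^{1/(np)}.$$

Up to a constant, the right side is the density of a sample with independent errors, whose law is in $\mathcal E_0$. Hence $\int|T|w(|e|)\,de<\infty$. In particular, $T$ is locally integrable.

It follows that $\int|T|(1+|e|)^{-M}de<\infty$ for some $M$. Otherwise, choose radii $0=R_1<R_2<\cdots\to\infty$ such that this integral over $R_M\le|e|<R_{M+1}$ is at least one for each $M$. The function $w$ equal to $(1+y)^{-M}$ on $[R_M,R_{M+1})$ then gives a contradiction.

Thus $T$ defines a continuous linear functional $\mathcal T$ on the Schwartz space $\mathcal S(\mathbb R^{np})$. In the observed coordinates,

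$$\mathcal T(\Psi)=\int Tf\quad\text{when}\quad\Psi(\theta)=\int e^{i\theta'y}f(y)\,dy .$$

By (3), the target cumulant is the expectation of a polynomial in $k$ observations, obtained by using a different observation for each factor in a product of moments. Its coefficients are polynomial in $B$. Let $\mathcal K_B$ be the functional defined by this polynomial, and put $\mathcal H_B=\mathcal T-\mathcal K_B$.

Set $t=(I-B')^{-1}\theta$, so that $\theta'\boldsymbol V=t'\boldsymbol\epsilon$. Equivalently,

$$t_u=\theta_u+\sum_v\alpha_{vu}t_v . \tag{5}$$

For a function $\psi$ on $\mathbb R^p$, write

$$\psi^\otimes=\prod_{j=1}^n\psi(t^{(j)}),\qquad \psi^\oplus=\sum_{j=1}^n\psi(t^{(j)}).$$

Square brackets, as in $\mathcal H_B[\cdot]$, mean that the argument is first expressed in terms of $\theta$ through (5). If the errors have a Schwartz characteristic function $\Phi$, the bias of $T$ is $\mathcal H_B[\Phi^\otimes]$.

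Let $\mathcal O$ be the class of smooth functions $\psi:\mathbb R^p\to\mathbb C$ with $\psi(-t)=\overline{\psi(t)}$ whose derivatives of every order, including zero, are polynomially bounded. Put $\varphi(t)=e^{-|t|^2/2}$. Call $\psi\in\mathcal O$ *null* if

$$\mathcal H_B[(\psi^\oplus)^\nu\varphi^\otimes]=0\quad\text{for all integers }\nu\ge0\text{ and all positive }B. \tag{6}$$

By continuity, (6) then also holds for $B$ with nonnegative entries.

Let $C$ be connected and let $K\subset C$, possibly empty. A *term of type* $(C,K)$ is a function $\psi\in\mathcal O$ such that:

- $\psi$ depends only on the coordinates in $C$;
- for some $c>0$, $\psi(t)=0$ whenever $|t_v|\le c$ for at least one $v\in K$;
- $\psi$ vanishes on the hyperplane $\{t_v=0\}$ for every $v\in C\setminus\operatorname{an}(K)$.

Its *defect* is the number of $v\in C$ for which it does not vanish identically on $\{t_v=0\}$.

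**Lemma 3.** *Every finite sum of terms is null.*

We prove this by induction on the sum of the defects. Step 2-2 is the base case and Step 2-3 is the inductive step.

#### Step 2-2: Terms of defect zero

Write $\psi=\sum_C\psi_C$, where $C$ ranges over connected sets, $\psi_C$ depends only on the coordinates in $C$, and $\psi_C$ vanishes if any of them is zero. First suppose that each $\psi_C$ has compact support in those coordinates.

For real $z$, expand

$$e^{z\psi}=\prod_C\{1+(e^{z\psi_C}-1)\}.$$

In each product, group the sets into clusters by overlap, as in the usual Mayer expansion. The union of a cluster is connected. It follows that $\varphi e^{z\psi}$ is the Fourier transform of

$$f(e)=\sum_{\mathfrak F}\ \prod_{C\in\mathfrak F}f_C(e_C)\prod_{v\notin\bigcup\mathfrak F}g(e_v). \tag{7}$$

Here $\mathfrak F$ ranges over families of disjoint connected sets, including the empty family, and $g$ is the standard normal density. Each $f_C$ is a real Schwartz function whose integral in each single coordinate is zero.

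We claim that $\mathcal H_B[\hat f^{\,\otimes}]=0$ for every positive $B$ and every $f$ of the form (7), whether or not $f$ is nonnegative. By continuity, we may assume that each $f_C$ is a finite sum of products of real univariate test functions with integral zero. To see that these sums are dense, approximate $f_C$ by sums of products of test functions. Then apply in each coordinate the continuous projection $h\mapsto h-g_0\int h$, where $g_0$ is a test function with integral one.

List all these products as $\prod_{v\in C_j}h_{jv}(e_v)$. Choose a bidirected spanning tree of each $C_j$. Attach a fair sign $\xi_{j\ell}$ to each edge $\ell$ of that tree, with all signs independent. Given the signs, let the errors be independent with densities

$$g+y\sum_{j:\,v\in C_j}h_{jv}\prod_{\ell\ni v}\xi_{j\ell},\qquad v=1,\dots,p,$$

where the inner product runs over the edges of the $j$-th tree at $v$. For small real $y$, these are probability densities, and the resulting law belongs to $\mathcal E_0$.

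Multiply these densities and average over the signs. If a product uses index $j$ at a nonempty proper subset of $C_j$, some sign occurs exactly once, so the product averages to zero. The joint density is therefore (7) with $f_C$ replaced by $y^{|C|}f_C$.

The bias is a polynomial in $y$, as in the argument of Bickel and Lehmann (1969). It vanishes for small $y$, hence also at $y=1$. This proves the claim.

Consequently, $\mathcal H_B[e^{z\psi^\oplus}\varphi^\otimes]=0$ for all real $z$. Differentiation at zero gives (6). For general $\psi_C$, multiply by $\chi(t_C/R)$, where $\chi$ is an even real test function equal to one near zero. As $R\to\infty$, the arguments in (6) converge in $\mathcal S$, which completes the base case.

#### Step 2-3: Reducing the defect

Write $\psi=\psi_0+\psi_1$, where $\psi_1$ is a term of type $(C,K)$ with constant $c$ and positive defect, and $\psi_0$ is the sum of the other terms. Choose $w\in C$ such that $\psi_1$ does not vanish identically on $\{t_w=0\}$. Then $w\in\operatorname{an}(K)\setminus K$. Hence there is an edge $u\to v$ with $v\in K$ and $w\in\operatorname{an}(u)$.

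Fix a positive $B$ and an integer $\nu\ge0$. Obtain $B_s$ by adding $s\ge0$ to $\alpha_{vu}$. Let $t$ and $t^s$ solve (5) for $B$ and $B_s$, with the same $\theta$. Let $\beta$ be column $u$ of $(I-B')^{-1}$. Acyclicity gives $\beta_v=0$, and substitution then shows that

$$t^s=t+st_v\beta .$$

Also, $b=\beta_w$ is positive, since $B$ is positive and $w\in\operatorname{an}(u)$.

Choose a smooth odd real function $h$ with $h(y)=1/y$ for $|y|\ge1$. For $0<\delta<\min(1,bc)$, put $h_\delta(y)=\delta^{-1}h(y/\delta)$ and define

$$\rho_{s,\delta}(t)=1+sb\,t_v\,h_\delta(t_w-sb\,t_v).$$

This is an even real function in $\mathcal O$ that depends only on $t_v$ and $t_w$.

Let $s_\delta=\delta/(bc)$. If $s\ge s_\delta$, $|t_v|\ge c$ and $t_w=0$, then $\rho_{s,\delta}(t)=0$. Thus, for $s\ge s_\delta$, the product $\psi_1\rho_{s,\delta}$ is a term with smaller defect than $\psi_1$. By the induction hypothesis, the smooth function

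$$F_\delta(s)=\mathcal H_{B_s}\left[\{(\psi_0+\psi_1\rho_{s,\delta})^\oplus\}^\nu\varphi^\otimes\right]$$

vanishes for $s\ge s_\delta$. Its value at zero is the left side of (6), and does not depend on $\delta$.

The key identity is

$$\rho_{s,\delta}(t^s)=1+sb\,t_v\,h_\delta(t_w).$$

It shows that, at fixed $\theta$, differentiation in $s$ never acts on $h_\delta$.

The functional $\mathcal H_{B_s}$ is a finite combination of fixed continuous functionals, with coefficients polynomial in $s$. These fixed functionals are bounded by one Schwartz seminorm, involving derivatives up to some order $M$. The argument of $\mathcal H_{B_s}$ is a finite sum of products of two factors. The first is a Schwartz function that is smooth in $s$ and independent of $\delta$. The second is a product of at most $\nu$ factors $h_\delta(t_w^{(j)})$. It is independent of $s$, and its derivatives up to order $M$ are uniformly $O(\delta^{-\nu-M})$.

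Therefore, for every $N$,

$$\sup_{0\le s\le1}|F_\delta^{(N)}(s)|\le C_N\delta^{-\nu-M},$$

where $C_N$ does not depend on $\delta$ and the exponent does not depend on $N$. All derivatives of $F_\delta$ vanish at $s_\delta$, so Taylor's theorem gives

$$|F_\delta(0)|=O(\delta^{N-\nu-M}).$$

Take $N>\nu+M$ and let $\delta\to0$. This proves (6), and with it Lemma 3. □

#### Step 2-4: A function shared by different coefficient matrices

Suppose that (a) fails. Let $S$ be an ancestral C-tree with root $r\in D$ that contains a treatment $x_0$. Put $S_0=S\setminus\{r\}$, so that $x_0\in S_0$.

For each vertex of $S_0$, choose one directed edge to a child in $S$. Following the chosen edges always leads to $r$. Also choose a directed path from $r$ to $Y$ containing no treatment. By acyclicity, it avoids $S_0$.

For $a>0$, define $B^a$ as follows. The chosen edges into $r$ have coefficient $a$. The other chosen edges, including those of the path, have coefficient one. All remaining coefficients are zero.

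Under $B^a$, we have $\gamma_r=1$ and $\gamma_{x_0}=0$. By (5), the linear form $t_u(\theta)$ is independent of $a$ for $u\notin S_0$, while

$$t_u=\eta_u+at_r\qquad(u\in S_0), \tag{8}$$

with $\eta_u(\theta)$ independent of $a$. The forms $\eta_u$ for $u\in S_0$ and $t_u$ for $u\notin S_0$ together form a basis, since they solve (5) at $a=0$.

Fix $j\in S_0$. Start from $v_0=j$, and write $J_l=\{v_0,\dots,v_l\}$ and $J_{-1}=\emptyset$. While $r\notin J_l$, let $v_{l+1}$ be the endpoint of an exit of $J_l$ in $S$. The process ends with $v_L=r$. Let $C_l$ consist of $J_l$ and the interior vertices of the first $l$ exits. Then $C_l$ is connected, and

$$C_l\subset\operatorname{an}(J_{l-1})\cup\{v_l\},\qquad C_l\subset\operatorname{an}(r). \tag{9}$$

For $l=L-1,\dots,0$ in turn, choose an odd real test function $c_l$ such that

$$c_l(y)=y\quad\text{for }|y|\le1+\sum_{l<l'<L}\sup|c_{l'}|.$$

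These functions are chosen independently of $a$. Define

$$R_L=at_r,\qquad R_l=R_{l+1}+c_l(t_{v_l}-R_{l+1}),\qquad \psi_j=(t_j-R_0)^2 .$$

Then $\psi_j$ is an even real function in $\mathcal O$, and $\psi_j(0)=0$. It has two further properties.

(P1) By (8) and the recursion, each $R_l-at_r$ is a bounded function of $\eta$ that does not involve $a$. Hence $\psi_j$, as a function of $\theta$, is independent of $a$ and is at least $\eta_j^2/2$ minus a constant.

(P2) If $|t_{v_l}-at_r|\le1$ for some $l<L$, the choice of $c_l$ gives $R_l=t_{v_l}$. On this region, $\psi_j$ is therefore a function of $t_{v_0},\dots,t_{v_l}$ alone.

We show that $\psi_j$ is a sum of terms. Let $t^{[l]}$ be $t$ with the coordinates outside $J_l$ set to zero, and put

$$d_l(t)=\psi_j(t^{[l]})-\psi_j(t^{[l-1]}).$$

Then $\psi_j=\sum_{l=0}^Ld_l$, and $d_l$ vanishes on $\{t_{v_l}=0\}$.

For $l<L$, both arguments have $r$-th coordinate zero. By (P2), $d_l=0$ whenever $|t_v|\le1$ for some $v\in J_{l-1}$. By (9), $d_l$ is a term of type $(C_l,J_{l-1})$.

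For $l=L$, take an even real test function $\chi$ that equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. By (P2), $\chi(at_r)d_L=0$ whenever $|t_v|\le1/2$ for some $v\in J_{L-1}$. This part is a term of type $(C_L,J_{L-1})$. The remaining part, $\{1-\chi(at_r)\}d_L$, is a term of type $(C_L,\{r\})$ by (9).

Now put

$$Q=\sum_{j\in S_0}\psi_j+\sum_{u\notin S_0}t_u^2 .$$

Each $t_u^2$ is a term of type $(\{u\},\emptyset)$. Thus, for each $a>0$, the function $\psi_*=|t|^2/2-Q$ of $t$ is a sum of terms. By (P1), $Q$ as a function of $\theta$ is independent of $a$. It has at most quadratic growth, is at least a positive multiple of $|\theta|^2$ minus a constant, and satisfies $Q(0)=0$.

#### Step 2-5: The contradiction

For any vertex $u$, the function $\pi_u(t)=(it_u)^k$ is a term of type $(\{u\},\emptyset)$. By Lemma 3, $\psi_*+y\pi_u$ is null for every real $y$. Taking the coefficient of $y$ in (6) gives

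$$\mathcal H_{B^a}[\pi_u^\oplus(\psi_*^\oplus)^\nu\varphi^\otimes]=0\qquad(\nu\ge0).$$

The bounds on $Q$ show that

$$z\mapsto\varphi e^{z\psi_*}=\exp\{-(1-z)|t|^2/2-zQ\}$$

is holomorphic, with values in Schwartz space, on a connected complex neighborhood of $[0,1]$. Hence $\mathcal H_{B^a}[\pi_u^\oplus(\varphi e^{z\psi_*})^\otimes]$ is holomorphic there. All its derivatives vanish at zero, so it also vanishes at $z=1$:

$$\mathcal H_{B^a}[\pi_u^\oplus(e^{-Q})^\otimes]=0. \tag{10}$$

For any Schwartz function $\Phi$ with $\Phi(0)=1$, the algebraic relation between moments and cumulants gives

$$\mathcal K_B[\Phi^\otimes]=\left(-i\frac d{d\omega}\right)^k\{i\omega\boldsymbol\tau'\boldsymbol x+\log\Phi(\omega\boldsymbol\gamma)\}\Big|_{\omega=0}.$$

Apply this to $\Phi=e^{-Q}(1+y\pi_u)$ and differentiate at $y=0$. We obtain

$$\mathcal K_{B^a}[\pi_u^\oplus(e^{-Q})^\otimes]=k!\,\gamma_u^k. \tag{11}$$

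For a polynomial $P(\theta)$, define $\mathcal L(P)=\mathcal T(P^\oplus(e^{-Q})^\otimes)$, with all functions expressed in $\theta$. This linear functional is independent of $a$. Equations (8), (10) and (11), with $u=x_0$ and $u=r$, give

$$\mathcal L\big(i^k(\eta_{x_0}+at_r)^k\big)=0\quad\text{for all }a>0,\qquad \mathcal L(i^kt_r^k)=k!.$$

The first expression is a polynomial in $a$ whose coefficient of $a^k$ is the second. This is a contradiction, and Theorem 1 follows. □

## Appendix B: Proof of Theorem 2

### Step 1: Symmetry

The decomposition below is related to the independence of residuals used by Henckel et al. (2022). Set the coefficients of the edges out of $X$ to zero and keep the same errors. This leaves $X$ and $\boldsymbol Z$ unchanged and replaces $Y$ by $R=Y-\tau X$.

For $v\in\{X,Y\}\cup\boldsymbol Z$, let $P(v)$ consist of $v$ and the vertices outside $\boldsymbol Z$ that have a directed path to $v$ in $G_{\underline X}$ with no interior vertex in $\boldsymbol Z$. By substitution, the variable at $v$ is a linear combination of $\boldsymbol Z$ plus a linear combination $U_v$ of $\boldsymbol\epsilon_{P(v)}$. For $v\in\boldsymbol Z$, only earlier members of $\boldsymbol Z$ occur. Hence $\boldsymbol U_{\boldsymbol Z}$ is an invertible linear transformation of $\boldsymbol Z$.

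Call distinct $v,v'$ neighbors if $P(v)$ and $P(v')$ are not unlinked. Neighbors are joined in $G_{\underline X}$ by a walk with no collider, no interior vertex in $\boldsymbol Z$, and an arrowhead at each endpoint that lies in $\boldsymbol Z$. Concatenating these walks along a shortest chain of neighbors from $X$ to $Y$ would contradict m-separation. Thus no such chain exists.

Let $I$ be the union of the sets $P(v)$ over all $v$ reachable from $X$ by chains of neighbors, including $X$. Let $J$ be the union of the remaining sets $P(v)$. Then $I$ and $J$ are unlinked, $P(X)\subset I$ and $P(Y)\subset J$.

Let $\Pi$ project onto the orthogonal complement of the data columns $\Delta\boldsymbol U_{\boldsymbol Z}$. The design has full rank almost surely, and

$$\hat\tau^\Delta-\tau=\frac{(\Delta U_X)'\Pi\,\Delta U_Y}{(\Delta U_X)'\Pi\,\Delta U_X}.$$

Change the sign of $\Delta\boldsymbol\epsilon_I$ in every pair. This preserves the law of $(\Delta\boldsymbol\epsilon_I,\Delta\boldsymbol\epsilon_J)$. Each column of $\Delta\boldsymbol U_{\boldsymbol Z}$ is preserved or negated, so $\Pi$ is unchanged. Also, $\Delta U_X$ is negated and $\Delta U_Y$ is preserved. This proves (i).

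By Lemma 1, $\hat\tau^\Delta$ has finite variance for $m\ge q+3$, and is then unbiased by symmetry. Independence of the three subsamples gives (ii), since $\sigma_{yy|x}=\sigma_{yy}-2\tau\sigma_{xy}+\tau^2\sigma_{xx}$.

### Step 2: Asymptotic equivalence

Let $\delta_x$ and $\delta_y$ be the population residuals from the linear regressions of $X$ on $(1,\boldsymbol Z)$ and of $Y$ on $(1,X,\boldsymbol Z)$. The estimator $\hat\tau^\Delta$ converges in probability to the population coefficient of $X$ in the latter regression. By (i), that coefficient is $\tau$.

Let $\hat\Sigma=M'M/m$ for the differenced design, and let $\Sigma$ be its expectation. Every fixed moment of $\|\hat\Sigma^{-1}\|$ is bounded for large $m$. To see this, split the rows into blocks of a fixed size, and apply Lemma 1, superadditivity of $\lambda_{\min}$ and Jensen's inequality.

The identity $\hat\Sigma^{-1}-\Sigma^{-1}=\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Sigma^{-1}$ and Hölder's inequality now give

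$$\hat\tau^\Delta-\tau=\frac1m\sum_{j=1}^m\frac{\Delta\delta_x^{(j)}\Delta\delta_y^{(j)}}{2\operatorname{var}\delta_x}+O_{L^2}(m^{-1}).$$

Averaging over orderings does not increase the $L^2$ norm of the remainder. It turns the leading term into the full-sample covariance of $\delta_x$ and $\delta_y$, divided by $\operatorname{var}\delta_x$. This is also the expansion of $\hat\tau-\tau$ up to $O_p(n^{-1})$.

Finally, put $e_j=\hat\tau_j^\Delta-\tau$. The expression in braces in (4) equals

$$s_{RR}-(e_1+e_2)s_{xR}+e_1e_2s_{xx}=s_{RR}-(e_1+e_2)\sigma_{xR}+O_{L^2}(n^{-1}).$$

Its average over orderings is the full-sample variance of $R$ minus $2(\tilde\tau-\tau)\sigma_{xR}$, up to $O_{L^2}(n^{-1})$. The statistic $\hat\sigma$ has the same expansion in probability, with $\hat\tau$ in place of $\tilde\tau$. This proves (iii). □
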